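# Multiple robustness of calibrated quantile estimators: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Summary.** Han, Kong, Zhao and Zhou (2019) estimate a quantile from incomplete data by calibrating empirical likelihood weights to several working models, using $L$ imputations per subject. Their main theorem asserts consistency whenever one working model is correct. We give a short proof of a corrected version. As in the original argument, we assume that the preliminary estimates converge, the models are continuous and the Lagrange multiplier is bounded in probability. A correct model for the missingness probability then gives consistency for every $L$. The other half of the published theorem is false: for each fixed $L$, a correct imputation model can give an inconsistent estimator. We prove that half when $L\to\infty$, at any rate, and the weights are uniformly integrable. Neither requirement can be dropped. The proof uses one algebraic identity, one truncation and the law of large numbers. Under further smoothness or moment conditions, the same argument gives the limiting distribution and consistency in quantile regression.

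*Keywords*: Calibration; Empirical likelihood; Imputation; Missing data; Multiple robustness; Quantile regression

## 1. Introduction

When a response is missing at random, its quantiles can be estimated by modelling either the chance of observing it or its distribution given the covariates. Multiply robust methods use several models of each kind and need only one to be right. For means they were developed by Han and Wang (2013), Chan and Yam (2014) and Han (2014), and Li *et al.* (2020) related them to doubly robust methods. Han *et al.* (2019), hereafter HKZZ, extended them to quantiles, replacing conditional expectations by averages of $L$ random draws.

The proof in HKZZ has two halves. For a correct missingness model it follows Han and Wang (2013), reparameterizing the Lagrange multiplier and invoking empirical likelihood theory to show that the new multiplier vanishes. For a correct imputation model it replaces the weights by their limits. Altogether ten remainder terms are bounded, most of them uniformly in the quantile argument, with the help of Donsker classes. For means with a correct outcome model, Chan and Yam (2014, theorem 4) have a brief proof that assumes an integrable envelope involving the weights.

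We examine the estimating function at a single point, and we never identify a limit for the multiplier. For a correct missingness model, an exact identity bounds the distance between the calibrated weights and the inverse probability weights. For a correct imputation model, truncating the weights leaves an average of bounded centred variables.

This calculation exposes a term that HKZZ miss, so their theorem 1 cannot be proved as printed. An average of $L$ draws measures a conditional probability with error, and balancing the measurement does not balance the probability. We prove the missingness half for all $L$. For the imputation half we give a necessary and sufficient condition when the weights are uniformly integrable.

Several ingredients are borrowed. Our identity is a weighted form of one that Owen (1990) used to bound the multiplier. Reading the weights as reciprocals of an extended propensity score follows Tan (2010), and Tan (2020) controls weighting errors by a related Cauchy–Schwarz argument. The residual decomposition for the imputation half is that of Chan and Yam (2014). The use of monotonicity and convexity is classical (van der Vaart, 1998, lemma 5.10; Pollard, 1991). Two of our counterexamples reflect known phenomena: bias from weighting on error-prone covariates (McCaffrey *et al.*, 2013) and degeneracy of empirical likelihood weights (Schennach, 2007; Ghosh and Chaudhuri, 2019).

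Section 2 recalls the estimator and Section 3 states the results. Section 4 gives the counterexamples, and Section 5 concludes. The theorems are proved in Appendix A, where Sections A.1 and A.2 contain the whole proof of the main result.

## 2. The method

### 2.1. Estimation of marginal quantiles

Let $(R_i,Y_i,X_i)$, $i=1,\dots,n$, be independent and identically distributed, with $Y_i$ observed only if $R_i=1$. Assume that $P(R=1\mid Y,X)=\pi(X)$. The target is the $\tau$th quantile $q_0$ of $Y$. Write $\mathbb P_n$ for the average over all $n$ subjects, and put
$$m=\sum_i R_i,\qquad \psi(r)=\tau-I(r<0),\qquad \psi_0=\psi(Y-q_0),\qquad a=E(\psi_0\mid X).$$

The working models are $\pi^j(X;\alpha^j)$, $j=1,\dots,J$, for $\pi(X)$, and densities $f^k(y\mid X;\gamma^k)$, $k=1,\dots,K$, for $Y$ given $X$. The latter have distribution functions $F^k$. As in HKZZ, $J$ or $K$ may be 0.

*Step 1*: compute the maximum likelihood estimates $\hat\alpha^j$ and $\hat\gamma^k$, and the imputation estimate $\hat q^k$ of $q_0$ under each $f^k$.

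*Step 2*: with independent draws $Y_i^l(\hat\gamma^k)$ from $f^k(\cdot\mid X_i;\hat\gamma^k)$, form
$$\hat a_i^k=\frac1L\sum_{l=1}^L\psi\{Y_i^l(\hat\gamma^k)-\hat q^k\},\qquad \hat\pi_i^j=\pi^j(X_i;\hat\alpha^j).$$
Collect these $J+K$ numbers in $\hat h_i$, and set $\hat g_i=\hat h_i-\mathbb P_n\hat h$.

*Step 3*: let $\hat\rho$ minimize $-\sum_{R_i=1}\log(1+\rho^{\mathrm T}\hat g_i)$. Give each complete case the weight $\hat w_i=1/\{m(1+\hat\rho^{\mathrm T}\hat g_i)\}$.

*Step 4*: let $\hat q$ be a root of the non-increasing function $S_n(q)=\sum_{R_i=1}\hat w_i\psi(Y_i-q)$, in the sense that $S_n\geqslant0$ to the left of $\hat q$ and $S_n\leqslant0$ to its right.

### 2.2. Some remarks

Put $W_i=n\hat w_i$ for complete cases and $W_i=0$ otherwise, and let $\hat H_i=(1,\hat h_i^{\mathrm T})^{\mathrm T}$. Then $S_n(q)=\mathbb P_n\{W\psi(Y-q)\}$. Step 3 and its first-order condition give
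$$W_i=R_i/\hat p_i,\qquad \hat p_i=\hat c^{\mathrm T}\hat H_i,\qquad \mathbb P_n(W\hat H)=\mathbb P_n\hat H, \tag{1}$$
where $\hat p_i=(m/n)(1+\hat\rho^{\mathrm T}\hat g_i)$ is positive for complete cases. In particular, $\mathbb P_nW=1$.

Let $\theta$ collect all the $\alpha^j$, $\gamma^k$ and $q^k$. Generating the draws by inverting $F^k$, we may write
$$\hat h_i=\frac1L\sum_{l=1}^L\eta(X_i,U_{il};\hat\theta).$$
Here $\eta$ is bounded, and the $U_{il}$ are independent uniform vectors that are independent of the data.

Either $L$ is fixed or $L\to\infty$ with $n$. The second case is understood to include $L=\infty$, meaning exact integration over $U$. With $\theta_*$ the limit of $\hat\theta$, define
$$h_i=\frac1L\sum_{l=1}^L\eta(X_i,U_{il};\theta_*)\quad(L\text{ fixed}),\qquad h_i=E\{\eta(X_i,U;\theta_*)\mid X_i\}\quad(L\to\infty),$$
and $H_i=(1,h_i^{\mathrm T})^{\mathrm T}$.

## 3. Asymptotic results

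### 3.1. Marginal quantiles

We use the following conditions.

*Condition A.* $Y$ has a density $f_Y$ that is positive near $q_0$, and $\pi(X)>0$ almost surely. A correct missingness model, if there is one, is bounded below by some $\nu>0$, uniformly in $X$ and its parameter.

*Condition B.* $\hat\theta\to^{\mathrm p}\theta_*$, and the components belonging to a correct model converge to their true values. In particular, $\hat q^k\to^{\mathrm p}q_0$ if $f^k$ is correct. For almost every $x$, each $\pi^j(x;\alpha^j)$ and $F^k(q^k\mid x;\gamma^k)$ is continuous in $\theta$ at $\theta_*$.

*Condition C.* $\hat\rho$ exists with probability tending to 1, and $\hat\rho=O_p(1)$.

These conditions spell out what HKZZ assume or use. Condition A comes from their conditions 2 and 5 and equation (4). The limits in condition B are taken as given in their section 2.2, and their expansions use more than continuity. Their proof takes $\hat\rho$ to have a probability limit, which is stronger than condition C. Condition C is not automatic (example 3), but the following lemma supplies it under the usual non-degeneracy assumption.

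**Lemma 1.** Under condition B, $\mathbb P_n\|\hat h-h\|^2\to^{\mathrm p}0$. If also condition A holds and $\operatorname{var}(h)$ is non-singular, then condition C holds.

The imputation half needs one more condition. Let $T_M=\mathbb P_n(W-M)_+$.

*Condition D (uniform integrability).* For each $\epsilon>0$ there is an $M$ such that $\limsup_nP(T_M>\epsilon)<\epsilon$.

Because $T_M\leqslant\mathbb P_nW^2/M$, it suffices that the effective sample size $1/\sum\hat w_i^2$ be of order $n$. It also suffices that $\mathbb P_n|W-W_*|\to^{\mathrm p}0$ for independent copies $W_{*i}$ of an integrable variable. HKZZ make a replacement of this kind in their expression (13).

**Theorem 1.** Assume conditions A–C.

(i) If one of the $\pi^j$ is correct, then $\hat q\to^{\mathrm p}q_0$, whether $L$ is fixed or $L\to\infty$.

(ii) If one of the $f^k$, say $f^1$, is correct and condition D holds, then
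$$\hat q\to^{\mathrm p}q_0\quad\text{if and only if}\quad\mathbb P_n\{W(a-\hat a^1)\}\to^{\mathrm p}0. \tag{2}$$
In particular, $\hat q\to^{\mathrm p}q_0$ whenever $L\to\infty$, at any rate.

The identity behind part (i) also yields the limiting distribution. Like HKZZ, we take $\pi^1$ to be correct, with true parameter $\alpha_0^1$ and score $\Phi$.

*Condition E.* The matrix $\operatorname{var}(h)$ is non-singular, and
$$\hat\alpha^1-\alpha_0^1=E(\Phi\Phi^{\mathrm T})^{-1}\mathbb P_n\Phi+o_p(n^{-1/2}).$$
The density $f_Y$ is continuous at $q_0$, and $\pi^1$ is continuously differentiable in $\alpha^1$. Near $\theta_*$, all $\pi^j$ and $F^k$ are Lipschitz in $\theta$, with a constant $\kappa(X)$ such that $E\kappa^2<\infty$.

The first sentence restates conditions 6 and 7 of HKZZ. The rest makes explicit the smoothness needed for their expansions.

**Theorem 2.** Let $L$ be fixed and $\pi^1$ correct, and assume conditions A, B and E. Put $g=h-Eh$, $A=E(\psi_0g^{\mathrm T}/\pi)$, $G=E(gg^{\mathrm T}/\pi)$ and
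$$Q=\frac R\pi\psi_0-\Big(\frac R\pi-1\Big)AG^{-1}g .$$
Then $\sqrt n(\hat q-q_0)$ is asymptotically normal with mean 0 and variance
$$f_Y(q_0)^{-2}\operatorname{var}\{Q-E(Q\Phi^{\mathrm T})E(\Phi\Phi^{\mathrm T})^{-1}\Phi\}.$$

Theorem 2 of HKZZ prints $R/\pi$ where we have $R/\pi-1$. The expansion of the multiplier in their proof agrees with our version.

### 3.2. Quantile regression

Now let the $\tau$th conditional quantile of $Y$ be $X^{\mathrm T}\beta_0$, with either the response or some covariates missing. Let $V$ contain the variables that are always observed, and assume that $R$ depends on the full data only through $\pi(V)=P(R=1\mid V)>0$. Put $s=X\psi(Y-X^{\mathrm T}\beta_0)$ and $a=E(s\mid V)$.

The construction is as before, with $V$ in place of $X$. Each $\hat a^k$ now averages imputed values of $X\psi(Y-X^{\mathrm T}\hat\beta^k)$, where $\hat\beta^k$ is the imputation estimate. The estimator $\hat\beta$ minimizes $\mathbb P_n\{W\ell(Y-X^{\mathrm T}\beta)\}$, where $\ell(r)=r\psi(r)$.

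**Theorem 3.** Suppose that $E\|X\|^4<\infty$, $Es=0$ and $\beta_0$ uniquely minimizes $E\{\ell(Y-X^{\mathrm T}\beta)-\ell(Y-X^{\mathrm T}\beta_0)\}$. Assume condition C and the convergence of $\hat\theta$ in condition B. Assume also that $\eta(V,U;\theta)$ is almost surely continuous at $\theta_*$ and has a square-integrable envelope near $\theta_*$. Then $\hat\beta\to^{\mathrm p}\beta_0$ in each of the following cases:

(i) $\pi^1$ is correct and bounded away from 0, and either $X$ is bounded or $\mathbb P_n\{(1-R/\hat\pi^1)\hat H\}=O_p(n^{-1/2})$;

(ii) $f^1$ is correct, $L\to\infty$ and $\mathbb P_nW^2=O_p(1)$.

## 4. Counterexamples

Each example has $\tau=1/2$, contains a correct working model and satisfies conditions 1–5 of HKZZ.

### 4.1. Example 1: a fixed number of imputations

Fix any finite $L$. Let $X$ be 0 or 1 with equal probabilities, and let $Y\mid X\sim N(\gamma_X,1)$, with
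$$P(Y<0\mid X=1)=\pi(1)=\tfrac34,\qquad P(Y<0\mid X=0)=\pi(0)=\tfrac14 .$$
Then $q_0=0$. Use the correct normal model as the only working model. Adding the incorrect model of a constant missingness probability would not change the weights.

Both $\hat h$ and $h$ take values among $L+1$ points of $[-\frac12,\frac12]$. Given $X$, the variable $h$ takes each of them with positive probability and has mean $a$. By lemma 1, $\mathbb P_nI(\hat h\ne h)\to^{\mathrm p}0$ and $\mathbb P_n\hat h\to^{\mathrm p}0$. Hence, for $|\rho|<2$,
$$\mathbb P_n\Big(\frac{R\hat g}{1+\rho\hat g}\Big)\to^{\mathrm p}E\Big(\frac{\pi h}{1+\rho h}\Big).$$
The limit decreases strictly from $\infty$ to $-\infty$, and it equals $E(\pi a)=-1/16$ at $\rho=0$. Since the left-hand side is also monotone, $\hat\rho\to^{\mathrm p}\rho_*\in(-2,0)$.

As $m/n\to^{\mathrm p}\frac12$, we have $W_i=2R_iw(\hat h_i)+o_p(1)$ uniformly in $i$, where $w(h)=1/(1+\rho_*h)$ is bounded and strictly increasing. Thus conditions A–D hold, but
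$$\mathbb P_n\{W(a-\hat a^1)\}\to^{\mathrm p}-2E[\pi\operatorname{cov}\{h,w(h)\mid X\}]<0 .$$
By equivalence (2), $\hat q$ is inconsistent.

For $L=1$ there is a direct check. The weights give total mass tending to $\frac12$ to the complete cases whose draw is negative, and likewise to the others. In these two groups $P(Y<0)$ is $0.7$ and $0.5$. The weighted distribution function at the true median therefore tends to $0.6$.

The error in HKZZ occurs in their expressions (13)–(16). There the factor $1/(1+\rho_*^{\mathrm T}g)$ is taken outside the sum over subjects, although it varies with the subject and depends on the subject's draws.

### 4.2. Example 2: a dominant weight

Condition D cannot be dropped even when $L=\infty$. Let $\pi(x)=1/7$ for $x\leqslant\frac12$ and $\pi(x)=1$ otherwise. Let $X$ have density proportional to $x^2/\pi(x)$ on $(0,1)$. Then $\mu=EX=33/56$, while complete cases have density $3x^2$, so that $E(1/X\mid R=1)=3/2$. Let $Y-X$ be uniform on $(-2,2)$ and independent of $X$, so that $q_0=\mu$. Use the true conditional density as the only working model.

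With probability tending to 1, $\hat g_i=(X_i-\bar X)/4$, where $\bar X=\mathbb P_nX$. The weights then depend only on the $(X_i,R_i)$. Conditions A–C hold, the last by lemma 1.

Below, sums and order statistics refer to complete cases. The number $\hat\rho/4$ is the root of the decreasing function
$$r\mapsto\sum\frac{X_i-\bar X}{1+r(X_i-\bar X)}.$$
At $r=1/\bar X$ this equals $\bar X\sum(1-\bar X/X_i)$. That is positive with probability tending to 1, because $3\mu/2=99/112<1$. Hence $t=\bar X-4/\hat\rho$ lies in $(0,X_{(1)})$, and $m\hat w_i=(\bar X-t)/(X_i-t)$.

The event $X_{(1)}\leqslant X_{(2)}/100$ has probability $10^{-6}$ for each $m\geqslant2$. On this event,
$$\sum_{i\geqslant2}\hat w_{(i)}\leqslant\frac{\bar X}{0.99\,m}\sum\frac1{X_i}\to^{\mathrm p}\frac{100}{112}<0.9 .$$
So $\hat w_{(1)}>0.1$ with probability bounded away from 0.

Put $\epsilon=0.001$ and $D=\sum\hat w_iI(Y_i<\mu-\epsilon)$, and condition on the $(X_i,R_i)$. Then $ED=\frac12-\epsilon/4+o_p(1)$. When $\hat w_{(1)}>0.1$, also $\operatorname{var}D\geqslant0.01\times3/16$. Since $0\leqslant D\leqslant1$,
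$$\operatorname{var}D\leqslant2E(D-ED)_+\leqslant2\{(\tfrac12-ED)_++P(D>\tfrac12)\}.$$
Thus $D>\frac12$, and hence $\hat q\leqslant q_0-\epsilon$, with probability bounded away from 0.

### 4.3. Example 3: weights that do not exist

Let $X$ be uniform on $(0,1)$, let $Y$ be an independent standard normal variable and let $\pi\equiv\frac12$. Use only the correct model
$$\pi^1(x;\alpha)=\tfrac12+\alpha+(\alpha^2-x)_+^3,\qquad|\alpha|\leqslant\tfrac14 .$$
This model is continuous and identifiable on a compact set, so $\hat\alpha\to^{\mathrm p}0$. Its log-likelihood is within $O(n\alpha^6)$ of that of the constant model $\frac12+\alpha$. The latter is maximized at $\bar\alpha=\mathbb P_nR-\frac12$, and it falls by at least $2n(\alpha-\bar\alpha)^2$ away from that point. Hence $(\hat\alpha-\bar\alpha)^2=O_p(\hat\alpha^6+\bar\alpha^6)$, which gives $\hat\alpha=\bar\alpha+o_p(n^{-1/2})$.

The $X_i$ are independent of the $R_i$. So, with probability bounded away from 0, three things happen together: $1<n\hat\alpha^2<2$; the smallest $X_i$ is below $1/n$ and has $R_i=0$; and all the other $X_i$ exceed $2/n$. Then $\hat\pi^1$ is constant on the complete cases and has a larger average over the whole sample. No weights can satisfy equation (1).

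## 5. Discussion

The inconsistency for fixed $L$ may be small in practice. In the setting of theorem 1(ii), if $\mathbb P_nW^2=O_p(1)$, then equation (6), lemma 1 and the Cauchy–Schwarz inequality give
$$|S_n(q_0)|\leqslant\{\mathbb P_nW^2/(4L)\}^{1/2}+o_p(1).$$
For marginal quantiles the simulation error can be removed altogether by using $\tau-F^k(\hat q^k\mid X_i;\hat\gamma^k)$ in place of $\hat a_i^k$. Example 2 shows that the effective sample size should still be inspected.

Theorem 3 needs moment and rate assumptions that HKZZ do not list. We have not treated the limiting distribution of the regression estimator.

## Appendix A

We repeatedly use one elementary fact. If averages $\mathbb P_nf_t$ converge in probability at each $t$ of a compact set, and $f_t$ is Hölder continuous in $t$ with an integrable constant, then the convergence is uniform. To see this, compare each $t$ with the nearest point of a finite net. Note also that condition C gives $\hat c=O_p(1)$ in equation (1).

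### A.1. Proof of lemma 1

Almost surely, the $k$th coordinate of $U$ differs from $F^k(q_*^k\mid X;\gamma_*^k)$. The indicator $I\{Y^l(\gamma^k)<q^k\}$ is then constant for $\theta$ near $\theta_*$. So $\eta$ is almost surely continuous at $\theta_*$. By dominated convergence,
$$\omega_\delta=\sup_{\|\theta-\theta_*\|\leqslant\delta}\|\eta(X,U;\theta)-\eta(X,U;\theta_*)\|^2$$
satisfies $E\omega_\delta\to0$ as $\delta\to0$.

When $\|\hat\theta-\theta_*\|\leqslant\delta$, the mean squared change in $\hat h$ on replacing $\hat\theta$ by $\theta_*$ is at most $(nL)^{-1}\sum_{i,l}\omega_\delta(X_i,U_{il})$. This has expectation $E\omega_\delta$. If $L\to\infty$, replacing the average over $l$ by its conditional mean adds an expected squared error $O(1/L)$. Markov's inequality gives the first claim.

For the second, let $t$ be a unit vector. The variable $t^{\mathrm T}(h-Eh)$ is centred and not almost surely 0, so $E[R\{t^{\mathrm T}(h-Eh)\}_-]>0$. By compactness this expectation exceeds some $2\delta>0$ for all $t$. By the first claim and uniform convergence, with probability tending to 1 we have $\mathbb P_n\{R(t^{\mathrm T}\hat g)_-\}>\delta$ for all $t$.

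Every direction $t$ then has a complete case with $t^{\mathrm T}\hat g_i<-\delta$. The domain of the objective in step 3 therefore lies in the ball of radius $1/\delta$. The objective tends to $\infty$ at the boundary of this domain, so it has a minimizer there, with $\|\hat\rho\|\leqslant1/\delta$. ∎

### A.2. Proof of theorem 1

*Reduction to one point.* It suffices to show that $S_n(q_0)\to^{\mathrm p}0$. Indeed, $\bar p=\max_i|\hat p_i|=O_p(1)$ and $W\geqslant R/\bar p$, so
$$S_n(q_0+\epsilon)\leqslant S_n(q_0)-\mathbb P_n\{R\,I(q_0\leqslant Y<q_0+\epsilon)\}/\bar p .$$
The last average has a positive limit by condition A. Hence $S_n(q_0+\epsilon)<0$ with probability tending to 1. Likewise $S_n(q_0-\epsilon)>0$, and so $|\hat q-q_0|\leqslant\epsilon$.

*Part (i).* Let $\hat\pi$ be the fitted correct model, and put $v=R/\hat\pi$. Since $\hat\pi$ is a coordinate of $\hat H$, we have $u=\hat\pi-\hat p=\lambda^{\mathrm T}\hat H$ with $\lambda=O_p(1)$. Now $W-v=Wu/\hat\pi$, and $\mathbb P_n(Wu)=\mathbb P_nu$ by equation (1). Therefore
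$$\mathbb P_n(Wu^2/\hat\pi)=\mathbb P_n\{(W-v)u\}=\lambda^{\mathrm T}\Delta,\qquad\Delta=\mathbb P_n\{(1-v)\hat H\}. \tag{3}$$
By the Cauchy–Schwarz inequality and $\mathbb P_nW=1$,
$$(\mathbb P_n|W-v|)^2\leqslant\mathbb P_n(W/\hat\pi)\,\mathbb P_n(Wu^2/\hat\pi)\leqslant\lambda^{\mathrm T}\Delta/\nu . \tag{4}$$
Lemma 1 and the law of large numbers give $\Delta\to^{\mathrm p}E\{(1-R/\pi)H\}=0$. Hence
$$S_n(q_0)=\mathbb P_n(v\psi_0)+o_p(1)\to^{\mathrm p}E(R\psi_0/\pi)=0 .$$

*Part (ii).* For any $z_i$ with $|z_i|\leqslant1$,
$$\mathbb P_n(W|z|)\leqslant M\,\mathbb P_n|z|+T_M . \tag{5}$$
Put $e=\psi_0-a$, so that $|e|\leqslant1$ and $E(e\mid R,H)=0$. By equation (1),
$$S_n(q_0)=\mathbb P_n(We)+\mathbb P_n\{W(a-\hat a^1)\}+\mathbb P_n\hat a^1 . \tag{6}$$
The last term tends to $Ea=0$ by lemma 1.

For the first term, write $\min(W,M)=R\phi(\hat c^{\mathrm T}\hat H)$. Here $\phi(t)=1/\max(t,1/M)$ is bounded and has Lipschitz constant $M^2$. Then
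$$|\mathbb P_n(We)|\leqslant T_M+M^2\|\hat c\|\,\mathbb P_n\|\hat H-H\|+|\mathbb P_n\{R\phi(\hat c^{\mathrm T}H)e\}| . \tag{7}$$
Fix $M$. The middle term is $o_p(1)$ by lemma 1. For each fixed $c$, the variable $R\phi(c^{\mathrm T}H)e$ is bounded and centred, and it is Lipschitz in $c$. Its average thus tends to 0 uniformly over bounded sets of $c$, and the last term is $o_p(1)$. Condition D now gives $\mathbb P_n(We)\to^{\mathrm p}0$.

So $S_n(q_0)=\mathbb P_n\{W(a-\hat a^1)\}+o_p(1)$, which proves sufficiency in equivalence (2). If $L\to\infty$, then $\mathbb P_n|a-\hat a^1|\to^{\mathrm p}0$ by lemma 1, and inequality (5) gives the condition in (2).

For necessity, note that $|\hat q-q_0|<\epsilon$ implies $|S_n(q_0)|\leqslant\mathbb P_n\{W\,I(|Y-q_0|\leqslant\epsilon)\}$. By inequality (5), this is small when first $M$ is large and then $\epsilon$ is small. ∎

### A.3. Proof of theorem 2

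Lemma 1 gives condition C. We first show that
$$\mathbb P_n\{(1-R/\pi)(\hat H-H)\}=o_p(n^{-1/2}). \tag{8}$$
We use the following result (van der Vaart, 1998, theorem 19.5 and lemma 19.24). If a class has a finite $L_2(P)$ bracketing integral, and $\hat f$ lies in the class and tends to $f$ in $L_2(P)$ in probability, then $(\mathbb P_n-P)(\hat f-f)=o_p(n^{-1/2})$.

Take the coordinates of $(1-R/\pi)L^{-1}\sum_l\eta(X,U_l;\theta)$ for $\theta$ near $\theta_*$. All have mean 0, and they are $L_2$-continuous at $\theta_*$ by Section A.1. Over a ball of radius $\delta$ in $\theta$, each $\pi^j$ and $F^k$ moves by at most $\delta\kappa$. As $U$ is uniform, this gives brackets of $L_2$ size $O(\delta^{1/2})$. The bracketing numbers are therefore polynomial, and equation (8) follows.

Equation (8), condition E and the central limit theorem give $\Delta=O_p(n^{-1/2})$. Since $W/\hat\pi\geqslant R/\bar p$, identity (3) yields
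$$\lambda^{\mathrm T}\mathbb P_n(R\hat H\hat H^{\mathrm T})\lambda\leqslant\bar p\,\|\lambda\|\,\|\Delta\| .$$
The matrix has a positive definite limit, so $\lambda=O_p(n^{-1/2})$. Also $\max_i\kappa(X_i)=o_p(n^{1/2})$. Hence both $\hat\pi_i$ and $\hat p_i$ equal $\pi(X_i)+o_p(1)$, uniformly in $i$.

Choose $b$ so that $r=\psi_0-b^{\mathrm T}H$ satisfies $E(Hr/\pi)=0$. As $\pi$ is a coordinate of $H$, this forces $Er=0$. Thus $b^{\mathrm T}H$ is centred, and so it equals $AG^{-1}g$. With $\hat r=\psi_0-b^{\mathrm T}\hat H$, equation (1) gives
$$S_n(q_0)=\lambda^{\mathrm T}\mathbb P_n\Big(\frac{R\hat H\hat r}{\hat p\hat\pi}\Big)+\mathbb P_n\Big\{\Big(v-\frac R\pi\Big)\hat r\Big\}+\mathbb P_n\Big(\frac R\pi\hat r+b^{\mathrm T}\hat H\Big).$$
The first term is $o_p(n^{-1/2})$, by the choice of $b$. The third is $\mathbb P_nQ+o_p(n^{-1/2})$, by equation (8).

Let $\dot\pi$ be the gradient of $\pi^1$ at $\alpha_0^1$. By the mean value theorem and dominated convergence, the second term is $-E(r\dot\pi^{\mathrm T}/\pi)(\hat\alpha^1-\alpha^1_0)+o_p(n^{-1/2})$. Given $(X,Y,H)$, the score $\Phi$ has mean 0 and $R\Phi$ has mean $\dot\pi$. Since $Q=Rr/\pi+b^{\mathrm T}H$, we obtain $E(Q\Phi^{\mathrm T})=E(r\dot\pi^{\mathrm T}/\pi)$. Thus
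$$S_n(q_0)=\mathbb P_n\{Q-E(Q\Phi^{\mathrm T})E(\Phi\Phi^{\mathrm T})^{-1}\Phi\}+o_p(n^{-1/2}).$$

Finally, for fixed $t$,
$$\sqrt n\{S_n(q_0)-S_n(q_0+t/\sqrt n)\}\to^{\mathrm p}tf_Y(q_0).$$
Indeed, the summands have one sign, so $W$ may be replaced by $R/\pi$. The mean then tends to $tf_Y(q_0)$ and the variance is $O(n^{-1/2})$. Since $S_n(q)<0$ implies $\hat q\leqslant q$, and $S_n(q)>0$ implies $\hat q\geqslant q$, the central limit theorem completes the proof. ∎

### A.4. Proof of theorem 3

The proof of the first claim of lemma 1 applies, with the envelope in place of boundedness. We show first that $\mathbb P_n(Ws)\to^{\mathrm p}0$.

In case (i), $\Delta\to^{\mathrm p}0$ as before, and inequality (4) gives
$$\|\mathbb P_n\{(W-v)s\}\|\leqslant\max_i\|X_i\|\;O_p(\|\Delta\|^{1/2}).$$
This is $o_p(1)$ under either alternative, because $\max_i\|X_i\|=o_p(n^{1/4})$. Moreover, $\mathbb P_n(vs)\to^{\mathrm p}Es=0$.

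In case (ii), use equation (6) with $e=s-a$. Its last term tends to $Es=0$, and its middle term vanishes by the Cauchy–Schwarz inequality. In inequality (7), the middle average becomes $\mathbb P_n(\|\hat H-H\|\,\|e\|)=o_p(1)$, and the last term is treated as before. Since $\mathbb P_nI(W>M)\leqslant1/M$, the term $T_M$ becomes
$$\mathbb P_n\{(W-M)_+\|e\|\}\leqslant(\mathbb P_nW^2)^{1/2}(\mathbb P_n\|e\|^4/M)^{1/4},$$
which is small for large $M$. This proves the claim.

Now put
$$d_t=\ell\{Y-X^{\mathrm T}(\beta_0+t)\}-\ell(Y-X^{\mathrm T}\beta_0)+t^{\mathrm T}s .$$
Convexity gives $d_t\geqslant0$, and uniqueness gives $Ed_t>0$ for $t\neq0$. Also $d_t^{1/2}$ is Hölder continuous in $t$, with exponent $\frac12$ and constant $(2\|X\|)^{1/2}$. So $\mathbb P_n(Rd_t^{1/2})$ converges, uniformly on each sphere $\|t\|=\epsilon$, to a limit that is bounded away from 0. By the Cauchy–Schwarz inequality,
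$$\mathbb P_n(Wd_t)\geqslant\{\mathbb P_n(Rd_t^{1/2})\}^2/\mathbb P_n(R\hat p),$$
where $\mathbb P_n(R\hat p)\leqslant\|\hat c\|\,\mathbb P_n\|\hat H\|=O_p(1)$.

The objective at $\beta_0+t$ exceeds its value at $\beta_0$ by $\mathbb P_n(Wd_t)-t^{\mathrm T}\mathbb P_n(Ws)$. With probability tending to 1, this is positive on the whole sphere. Convexity then gives $\|\hat\beta-\beta_0\|<\epsilon$. ∎
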